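# Aging inertia in spatial public goods games: a bounded critical synergy factor for large groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed reluctance to change strategy hinders cooperation in the spatial public goods game under weak selection, and the critical synergy factor grows linearly with the group size $G$. We prove that, in large groups, a reluctance acquired over time has the opposite effect. We study imitation on the square lattice with disc-shaped groups. A player who has kept its strategy for time $a$ gives itself the weight $1+(G-1)w(a)$, where $w\ge0$ is any nondecreasing, nonconstant function that saturates at a finite age. We obtain a formula for a finite threshold $r_w$ that does not depend on $G$. Fix a synergy factor $r\ne r_w$, a sufficiently small selection strength $\delta$, and any $G\ge\delta^{-3}$. From a random initial state on the infinite lattice, cooperators take over if $r>r_w$ and die out if $r<r_w$. The same threshold governs fixation on sufficiently large periodic lattices. For strong inertia that sets in after a long delay, $r_w<2.51$. With constant inertia in the same regime, fixation of cooperators is exponentially unlikely in the number of defectors. The limit $\delta\to0$ at fixed $G$ is not covered.

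**Highlights**

- Inertia is allowed to grow with the time a strategy has been held
- For small $\delta$ and $G\ge\delta^{-3}$, every saturating aging schedule has a threshold independent of $G$
- The threshold is computed from the wall between two neutral domains
- Complete takeover is proved for the stochastic lattice process

## 1. Introduction

Cooperators on a lattice can protect one another by forming clusters [1]. Under weak selection, however, this protection fades as neighborhoods grow. In the donation game, the benefit-to-cost ratio must exceed the degree [2,3]. In the public goods game on transitive graphs, the synergy factor $r$ must be of the order of the group size $G$ [4]. Bounded thresholds are known on star-like graphs, but there the leaves organize groups of two [5].

Behavioral inertia is a natural candidate for strengthening the protection. Simulations at stronger selection report that suitable inertia supports cooperation [6,7], and so do some age-dependent rules [8]. Wang and Szolnoki tested the robustness of such observations in the weak selection limit and reached the opposite conclusion [9,10]. For the public goods game in a large population, their threshold increases with inertia from the death-birth value, which is at least $G^2/(2G+1)$, to the birth-death value $G$. They attributed the loss to slower coarsening. Later work has also considered self-weights that differ between players [11].

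The coarsening explanation suggests a question. Stark, Tessone and Schweitzer found that inertia can accelerate ordering in the voter model when it grows with the time an opinion has been held [12]. Such aging makes the mean-field dynamics bistable [12,13], and memory can generate an effective surface tension [14]. If inertia acts on cooperation through the formation of domains, can this kind of inertia help under weak selection, and by how much?

We show that for large groups it removes the growth of the threshold with $G$. We keep the payoffs and the imitation rule of Ref. [10], take the self-weight on the scale of the neighborhood size, and let it increase with the age of the strategy up to a saturation level. Every such schedule, however slight the increase, has a finite critical synergy factor independent of $G$. The result holds for $G^{-1/3}\le\delta\le\delta_0$, where $\delta_0$ depends on $r$ and on the schedule. It therefore covers small fixed selection as well as selection that vanishes as the groups grow. To our knowledge, no such bound has previously been proved for a model of inertia.

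Several ideas come from earlier work. Boyd and Richerson showed that a locally stable, group-beneficial norm can spread in space by imitation [15]. Szolnoki and Perc observed numerically that conformity enhances network reciprocity [16]. Our wall solves a nonlocal bistable equation of the type studied in Ref. [17], and our comparison profile follows the idea of Fife and McLeod [18]. Passing from an expanding front to a particle system by a block argument is an established method [19,20].

Two difficulties require new arguments. First, the benefit of the public good does not push every part of the wall in the same direction, so a finite threshold rests on an integral inequality. Second, the dynamics is not monotone, because an additional cooperator may enrich a defector. We show that additional cooperators nevertheless help, up to an error smaller than the selection strength.

## 2. Model

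Players occupy $\mathbb Z^2$ or an $L\times L$ periodic lattice with $N=L^2$ sites. The group $\Omega_x$ consists of the sites within Euclidean distance $R\ge1$ of $x$. It has $G=k+1$ members. The radii $1,\sqrt2,2,2\sqrt2$ give the group sizes $5,9,13,25$ of Ref. [10]. Let $Q$ denote averaging over $\Omega_x$, and $P$ averaging over $\Omega_x\setminus\{x\}$.

We write $s_x=1$ for cooperation and $s_x=0$ for defection. With a unit contribution, the payoff averaged over the $G$ games of a player, and the resulting fitness, are

$$\pi=rQ^2s-s,\qquad F=e^{\delta\pi}.\tag{1}$$

An *aging schedule* is a nondecreasing, right-continuous, nonconstant function $w:[0,\infty)\to[0,\infty)$ that is constant on $[\zeta,\infty)$ for some finite $\zeta$. The *age* $a_x$ is the time since $x$ last switched strategy, capped at $\zeta$. Initial ages are arbitrary. The inertia at age $a$ is defined by

$$e^{\tau(a)}=1+k\,w(a).$$

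Thus $w=0$ is traditional imitation, and $w$ measures the extra self-weight relative to the whole neighborhood.

Each player revises at rate one, so a unit of time corresponds to a full Monte Carlo step. A revising player $x$ copies its neighbor $y$ with probability

$$W(s_x\gets s_y)=\frac{F_y}{e^{\tau(a_x)}F_x+\sum_{l\in\Omega_x\setminus\{x\}}F_l},\tag{2}$$

and keeps its strategy with the remaining probability. The age is reset only when the strategy changes. For constant $\tau$, this is the rule of Ref. [10].

A strategy *takes over* if every site eventually uses it forever. On a periodic lattice, $\rho_C$ and $\rho_D$ denote the fixation probabilities of a single cooperator and a single defector.

## 3. Theoretical analysis

Fix $r>0$ and an aging schedule $w$, and assume $G\ge\delta^{-3}$. The letters $c,C$ denote positive constants depending only on $r$ and $w$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly in $G$, the lattice, and all sites, ages and configurations. Put

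$$\lambda(a)=\frac1{1+w(a)},\qquad\theta(a)=1-\lambda(a),\qquad\lambda_\infty=\lambda(\zeta).$$

### 3.1. Updating strategies

A defector and a cooperator of age $a$ switch at the respective rates

$$\alpha(a)=\frac{P(sF)}{(w(a)+1/k)e^{\delta rQ^2s}+PF},\qquad
\beta(a)=\frac{P((1-s)F)}{(w(a)+1/k)e^{\delta(rQ^2s-1)}+PF}.$$

We regard both rates as defined at every site. They are at most one and nonincreasing in $a$. Since payoffs are bounded,

$$\beta(a)\le(1+C\delta)\,\lambda(a)\,P(1-s).\tag{3}$$

To expand the rates, introduce the fields

$$\begin{gathered}f=Ps,\qquad h=P^2s,\qquad\Gamma=P(sh)-f\,Ph,\qquad\Delta=Ph-h,\\
S=r\Gamma-f(1-f),\qquad q_0=r\Delta-f,\qquad q_1=r\Delta+1-f.\end{gathered}\tag{4}$$

Replacing $Q$ by $P$ in Eq. (1) costs $O(1/G)$. Up to this error, $S=P(s\pi)-fP\pi$ is the local covariance of strategy and payoff, and $q_i=P\pi-\pi$ at a site with strategy $i$. Taylor expansion gives

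$$\begin{aligned}\alpha&=\lambda\,[\,f+\delta S+\delta\theta fq_0\,]+O(\delta^2),\\
\beta&=\lambda\,[\,1-f-\delta S+\delta\theta(1-f)q_1\,]+O(\delta^2).\end{aligned}\tag{5}$$

### 3.2. A player in a fixed environment

Let $H(t)=\int_0^t\lambda$ and $\Theta(t)=\int_0^t\lambda\theta$. A strategy abandoned at rate $\lambda(a)u(1+\theta(a)q)$ is held for the mean time

$$T(u,q)=\int_0^\infty e^{-u(H(t)+q\Theta(t))}\,dt.$$

Because $\lambda$ is constant beyond $\zeta$, the product $uT(u,q)$ extends to a smooth positive function near $[0,1]\times\{0\}$. Write $\langle\cdot\rangle_u$ for the mean under the density $e^{-uH(t)}/T(u,0)$, and set

$$E(u)=-\partial_q\log T(u,0)=u\langle\Theta\rangle_u.$$

Suppose a player leaves defection at rate $\lambda u(1+\theta q)$ and leaves cooperation at rate $\lambda(1-u)(1+\theta q')$. Its strategy is an alternating renewal process, so its stationary probability of cooperating is

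$$\begin{aligned}\Phi(u,q,q')&=\frac{T(1-u,q')}{T(u,q)+T(1-u,q')}\\
&=\varphi(u)+\varphi(u)(1-\varphi(u))\,[E(u)q-E(1-u)q']+O(q^2+q'^2),\end{aligned}\tag{6}$$

where $\varphi(u)=\Phi(u,0,0)$. The function $\Phi$ is smooth up to $u=0$ and $u=1$, and $\Phi(0,q,q')=0$.

Put $M(u)=uT(u,0)$. Integration by parts gives

$$M(u)=1+w(0)+\int_{(0,\zeta]}e^{-uH}\,dw,\qquad
\varphi(u)=\frac{uM(1-u)}{uM(1-u)+(1-u)M(u)}.\tag{7}$$

Aging makes $M$ strictly decreasing. Hence $\varphi(1-u)=1-\varphi(u)$, $\varphi(u)>u$ on $(\frac12,1)$, and

$$\varphi'(\tfrac12)>1,\qquad\gamma_\infty:=\varphi'(0)=\varphi'(1)=\frac{M(1)}{M(0)}=\lambda_\infty M(1)\in(0,1).\tag{8}$$

On $(0,1)$ we also have

$$\varphi'(u)=\varphi(u)(1-\varphi(u))\,\big(\langle H\rangle_u+\langle H\rangle_{1-u}\big)>0.\tag{9}$$

The local majority is thus amplified, because its strategy is held longer and acquires more inertia.

### 3.3. The neutral domain wall

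Measure distance in units of $R$. On functions of one coordinate, averaging over a disc is convolution with

$$J(z)=\frac2\pi\sqrt{(1-z^2)_+}.$$

Since $J(z-y)\ge J(z+y)$ for $z,y>0$, the following property holds.

> **(O)** If an odd function has a constant sign on $z>0$, then its convolution with $J$ is odd and has the same sign there.

**Lemma 1.** *Let $U_0=(1+\operatorname{sgn}z)/2$ and $U_{n+1}=\varphi(J*U_n)$. The sequence converges to a solution of*

$$U=\varphi(J*U).\tag{10}$$

*The limit is $C^1$ and satisfies $U'>0$ and $U(-z)=1-U(z)$. It tends exponentially fast to $0$ at $-\infty$ and to $1$ at $+\infty$.*

*Proof.* The iteration preserves monotonicity and the stated symmetry. By (O), it also preserves order on $z>0$. Since $U_1\le U_0$ there, the sequence decreases on $z>0$, and its limit solves Eq. (10).

To exclude $U\equiv\frac12$, choose $b\ge1$ so large that $j=\int J(y)\cos(y/b)\,dy$ satisfies $j\varphi'(\frac12)>1$. Choose $\eta>0$ with $\varphi(\frac12+jx)\ge\frac12+x$ on $[0,\eta]$. Let $V_0=\eta\sin(z/b)$ for $|z|\le\pi b/2$, extended continuously by constants. Comparison with the sine gives $J*V_0\ge jV_0$ on $[0,\pi b/2]$, and monotonicity extends this to all $z\ge0$. By induction,

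$$U\ge\tfrac12+V_0\quad\text{on }z>0.\tag{11}$$

So $U(+\infty)$ is a fixed point of $\varphi$ above $\frac12$, and it equals $1$.

The function $f=J*U$ has the continuous derivative $J*dU$. Thus $U$ is $C^1$, and

$$U'=\gamma f',\qquad f'=J*(\gamma f'),\qquad\gamma:=\varphi'(f)>0.\tag{12}$$

A continuous nonnegative solution of $y=J*(\gamma y)$ that vanishes at one point vanishes within distance one of it, and hence everywhere. Therefore $f',U'>0$. Finally, for any $\gamma_1\in(\gamma_\infty,1)$ and sufficiently negative $z$, we have $U(z)\le\gamma_1f(z)\le\gamma_1U(z+1)$. This gives the exponential tails. ∎

### 3.4. The critical synergy factor for cooperation success

From now on, $f,h,\Gamma,\Delta,S,q_0,q_1$ denote the functions of $z$ obtained from Eq. (4) by replacing $s$ with $U$ and $P$ with convolution by $J$. They are bounded and Lipschitz. The fields of a lattice configuration are written $f[s]$, $S[s]$, and so on.

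By Eqs. (5) and (6), selection acts on the wall in two ways. It shifts the perceived fraction of cooperators by $\delta S$. Through the self-weight, it also shifts the response by $\delta\Xi$, where

$$\Xi=U(1-U)\,[E(f)q_0-E(1-f)q_1].$$

Their combined effect in the direction of translation is

$$\kappa:=\int U'\,(S+J*\Xi)\,dz=\int(U'S+f'\Xi)\,dz=rB-A,\tag{13}$$

with

$$\begin{aligned}A&=\int_0^1\Big[u(1-u)\varphi'(u)+2uE(u)\varphi(u)(1-\varphi(u))\Big]du,\\
B&=\int_{-\infty}^{\infty}\Big[U'\Gamma+f'U(1-U)\,\Delta\,\big(E(f)-E(1-f)\big)\Big]dz.\end{aligned}\tag{14}$$

Both integrals are finite, and $A>0$. The second term of $B$ can be negative, but Appendix A shows that it never outweighs the first.

**Lemma 2.** *For every aging schedule, $B>0$.*

We can therefore define

$$r_w=A/B\in(0,\infty),\tag{15}$$

a number that depends only on the schedule.

**Theorem 1.** *Let $w$ be an aging schedule and $0<r\ne r_w$. Call cooperation the favored strategy if $r>r_w$, and defection if $r<r_w$. There are $\delta_0,c>0$, depending only on $r$ and $w$, such that the following holds whenever*

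$$0<\delta\le\delta_0,\qquad G\ge\delta^{-3},$$

*on $\mathbb Z^2$ and on every periodic lattice with $L\ge20RG$.*

1. *Suppose that all players within distance $RG+K$ of some site initially use the favored strategy, where $K\ge0$. Whatever the other strategies and the ages, the favored strategy takes over with probability at least*
$$1-\exp\Big(-G^c-\frac{\delta^2K}{5RG}\Big).$$
2. *Suppose that players initially cooperate independently with a fixed probability in $(0,1)$. The favored strategy takes over $\mathbb Z^2$ almost surely. On the periodic lattice, it fixates with probability tending to one as $L\to\infty$.*
3. *For fixed $\delta$ and $R$, the fixation probability of one favored mutant is bounded below by a positive constant independent of $L$. That of one unfavored mutant decays at least exponentially in $L$. Hence, for all large $L$, we have $\rho_C>1/N>\rho_D$ if $r>r_w$, and $\rho_C<1/N<\rho_D$ if $r<r_w$.*

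The proof is given in Section 4.

### 3.5. Discussion

#### 3.5.1. Constant inertia in the same regime

Reference [10] sends $\delta$ to zero first, whereas Theorem 1 keeps $\delta\ge G^{-1/3}$. The next statement, proved in Appendix B, confirms that the bounded threshold is caused by aging and not by this difference.

**Proposition 1.** *For every $r>0$ there is $\delta_1>0$ with the following property. Let $0<\delta\le\delta_1$ and $G\ge4r$, and let $\tau$ be any constant. On a periodic lattice with $L>2R$ and $n_D$ initial defectors, cooperators fixate with probability at most $e^{-\delta n_D/8}$.*

This refines the coarsening explanation. At $\delta=0$, constant inertia only slows the clock of the voter model [12], and Eq. (7) gives $\varphi(u)=u$. Aging instead maintains a wall whose width is of order $R$. Cooperators near such a wall receive a share of the public good that exceeds the share of nearby defectors by an amount that does not vanish as $G$ grows.

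#### 3.5.2. Strong inertia after a long delay

The threshold can be evaluated when the wall is sharp. Let $Y_1,Y_2,Y_3$ be independent with density $J$, and put $p=\mathbb P(|Y_3|>|Y_1|+|Y_2|)$.

**Proposition 2.** *For the schedules $w(a)=e^\zeta\,\mathbf 1\{a\ge\zeta\}$,*

$$\lim_{\zeta\to\infty}r_w=\frac2{1-p}\le\frac{2\pi^2}{\pi^2-2}<2.51.$$

The proof is in Appendix C. Thus, for one fixed schedule and small $\delta$, the value $r=2.51$ suffices for all $G\ge\delta^{-3}$. By comparison, the lowest large-population thresholds in Ref. [10] are about $3.57$ for $G=5$ and $16.03$ for $G=25$.

## 4. Takeover on the lattice

We prove Theorem 1 for $\kappa>0$. Exchanging the two strategies replaces $\pi$ by $-\pi$ plus a constant. This reverses the signs of $S,q_0,q_1,\Xi$ and $\kappa$, and preserves Eq. (3) and the monotonicity of the rates in age. The same proof therefore covers $\kappa<0$.

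Throughout, $\delta$ is sufficiently small. A quantity is *negligible* if it is at most $\exp(-G^c)$. Multiplication by a power of $G$ preserves this property. Set

$$\ell=RG,\qquad t_0=\sqrt G,\qquad t_1=5G/\delta^2.$$

Sections 4.1–4.4 establish the following estimate, and Section 4.5 iterates it.

**Lemma 3.** *If there is initially no defector in $|x|\le\ell$, then, except with negligible probability, there is none in $|x|\le2\ell$ at time $t_1$.*

We will also need a bound on the speed of defectors. Let $u(t,x)$ be the probability that $x$ has been a defector by time $t$. Equation (3) gives $u(t,\cdot)\le u(0,\cdot)+2\int_0^tPu$. If all initial defectors are at distance at least $d$ from $x$, iteration yields

$$u(t,x)\le\sum_{n\ge d/R}\frac{(2t)^n}{n!}\le e^{6t-d/R}.\tag{16}$$

### 4.1. A profile that gains ground

We first solve

$$f_1-J*(\gamma f_1)=S+J*\Xi-\kappa\tag{17}$$

in the space of continuous functions with finite limits at $\pm\infty$. The operator on the left is the sum of $y\mapsto y-\gamma_\infty J*y$, which is invertible, and $y\mapsto-J*((\gamma-\gamma_\infty)y)$. The latter is compact by the Arzelà–Ascoli theorem, because $\gamma\to\gamma_\infty$ at both ends. The operator is therefore Fredholm of index zero. By Eq. (12), every bounded $y$ satisfies

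$$\int U'\,\big(y-J*(\gamma y)\big)\,dz=0.\tag{18}$$

If $y$ lies in the kernel, then $|y|\le J*(\gamma|y|)$, and Eq. (18) forces equality. The positive and negative parts of $y$ thus lie in the kernel too. If $y(0)=0$, both vanish, as in the proof of Lemma 1. So the kernel has dimension at most one, and the range consists exactly of the functions orthogonal to $U'$. By Eq. (13), Eq. (17) has a solution.

This solution is Lipschitz, because $J'\in L^1$. Since $S$ and $\Xi$ vanish at infinity,

$$f_1(\pm\infty)=-\kappa/(1-\gamma_\infty)<0.$$

Put $f^*=f+\delta f_1$. Then $f^*<1$ everywhere, $f^*<0$ for $z\le-1/\delta$, and $f^*\ge1-C\delta$ for $z\ge1/\delta$. Define the comparison rates

$$\alpha^*(a,z)=\lambda\,(f^*)_+\,(1+\delta\theta q_0),\qquad
\beta^*(a,z)=\lambda\,(1-f^*)(1+\delta\theta q_1).\tag{19}$$

They lie in $[0,2]$ and are uniformly Lipschitz in $z$. For fixed $z$, the stationary probability of cooperation under these rates is $v=\Phi((f^*)_+,\delta q_0,\delta q_1)$, which is also uniformly Lipschitz. Equation (6) gives

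$$v=U+O(\delta),\qquad v\ge U+\delta(\gamma f_1+\Xi)-C\delta^2.$$

The inequality remains valid where $f^*<0$. There $v=0$ and $f=O(\delta)$, so $U+\delta(\gamma f_1+\Xi)=\gamma_\infty f^*+O(\delta^2)$. Convolving with $J$ and using Eq. (17), we obtain the uniform margin

$$J*v+\delta S\ge f^*+\kappa\delta-C\delta^2.\tag{20}$$

### 4.2. Independent comparison players

Give every site independent Poisson processes of up marks and down marks, each of rate $2$, with heights uniform on $[0,2]$. A defector switches at an up mark of height at most $\alpha(a)$. A cooperator switches at a down mark of height at most $\beta(a)$. This constructs the process of Section 2.

At each site, add a *comparison player* $(s_x^*,a_x^*)$. It starts in the state $(0,\zeta)$ and uses the same marks, but with the rates (19) evaluated at

$$z(t,x)=G/2+\delta^2t-|x|/R.$$

The comparison players are independent. Those with $|x|>6\ell$ stay in $(0,\zeta)$ until time $t_1$.

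For $t\ge t_0-1$, the law of a comparison player is within $O(\delta^{3/2})$, in total variation, of the stationary law at $z(t,x)$. To see this, freeze the rates at their time-$t$ values during the preceding $\delta^{-1/4}$ units of time. This changes the trajectory with probability $O(\delta^2\delta^{-1/2})$. One of the two frozen rates is at least $c$ at all ages. A sufficiently low mark of that type, followed by a time $\zeta$ without marks, erases the initial state. The frozen chain therefore converges exponentially fast, uniformly in $z$, which proves the claim.

Outside an event of negligible probability, the following now holds for all $t\in[t_0-1,t_1]$ and $|x|\le7\ell$, with the right sides evaluated at $z(t,x)$:

$$\begin{gathered}Ps^*=J*v+o(\delta),\qquad P^2s^*=h+O(\delta),\\
P^3s^*=J*h+O(\delta),\qquad P(s^*P^2s^*)=J*(Uh)+O(\delta).\end{gathered}\tag{21}$$

There are three sources of error.

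- *Fluctuations.* By Hoeffding's inequality, the neighborhood averages of $s_y^*$ and of $s_y^*h(z(t,y))$ are within $\delta^{5/4}$ of their means, except with probability $Ce^{-cG^{1/6}}$. Take a union bound over $|x|\le8\ell$ and a time grid of mesh $1/G$. Except with negligible probability, none of these neighborhoods receives more than $\sqrt G$ marks in one grid interval. This covers the intermediate times.
- *Discreteness.* Replacing a lattice average of a Lipschitz profile by its average over the disc costs $O(1/R)=O(\delta^{3/2})$.
- *Curvature.* For $|x|\ge R\delta^{-2}$, replacing $z(t,\cdot)$ by its linearization on $\Omega_x$ costs $O(\delta^2)$. For smaller $|x|$ we have $z\ge G/4$. There the profiles oscillate by $o(\delta)$, because the wall has exponential tails and $f_1$ has a limit.

These estimates give the first relation in Eq. (21). The others follow by further averaging and $v=U+O(\delta)$.

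For $z\ge1/\delta$, the stationary probability of defection is $O(\delta)$. So is the probability of having switched to cooperation within the last $\zeta$ units of time. The same concentration argument gives, again with a negligible exception,

$$P\,\mathbf 1\{(s^*,a^*)\ne(1,\zeta)\}\le C\delta\quad\text{for }|x|\le3\ell,\ \ t_1-G\le t\le t_1.\tag{22}$$

### 4.3. The real players stay ahead

Order the states so that every cooperator is above every defector, older cooperators are above younger ones, and younger defectors are above older ones. Aging preserves this order. A mark preserves the order between a real player and its comparison player provided that

$$\alpha(a)\ge\alpha^*(a,z),\qquad\beta(a)\le\beta^*(a,z)\qquad\text{for all }a.\tag{23}$$

Indeed, an up mark could destroy the order only if both players defect and only the comparison player switches. But then $a\le a^*$, so $\alpha(a)\ge\alpha(a^*)\ge\alpha^*(a^*,z)$, and the real player switches too. Down marks are treated symmetrically.

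We claim that, except with negligible probability, every real player stays at or above its comparison player until time $t_1$. Up to time $t_0$, comparison players with $|x|>0.6\ell$ remain in the lowest state. By Eq. (16), real players with $|x|\le0.6\ell$ cooperate throughout this period, except with negligible probability. So the claim holds on $[0,t_0]$.

Now let $t\in[t_0,t_1]$, and suppose that the order holds everywhere on $[t-1,t]$. Fix $|x|\le6\ell$ and put

$$\xi=s-s^*,\qquad X_n=(P^n\xi)(x),\qquad n=1,2,3.$$

The excess $X_1$ helps cooperation at $x$ directly. All three excesses may also harm it through the payoffs, by $O(\delta(X_1+X_2+X_3))$. We show that a distant excess forces a nearby one.

Consider a site near $x$. If both players there defect, the drift of $\xi$ is at least $\alpha(a^*)-\alpha^*(a^*,z)$. If both cooperate, it is at least $\beta^*(a^*,z)-\beta(a^*)$. By Eqs. (5), (19) and (21), both expressions are at least $\lambda_\infty P\xi-C\delta$. The drift always has absolute value at most $4$. Consequently, for $n=1,2$,

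$$dX_n\ge(\lambda_\infty X_{n+1}-5X_n-C\delta)\,dt+d\mathcal M_n,$$

where $\mathcal M_n$ is the martingale part of $X_n$.

For $n=1,2,3$, these martingales are defined whether or not the order holds. Their jumps are at most $1/k$, and their predictable quadratic variations grow at rate at most $C/k$. By the exponential martingale inequality, they oscillate by at most $\delta$ on every unit interval in $[0,t_1]$, for all $|x|\le6\ell$, except with negligible probability. Using the integrating factor $e^{5t}$ and the bound on the drift, we get for $t'\in[t-1,t]$

$$\begin{aligned}X_n(t')&\ge c\int_{t-1}^{t'}X_{n+1}-C\delta&&(n=1,2),\\
X_n(t')&\ge X_n(t)-4(t-t')-\delta&&(n=2,3).\end{aligned}$$

All $X_n$ are nonnegative on this interval. Restricting the integrals to $[t-b,t]$, with $0<b\le1$, gives

$$X_1(t)\ge c\,b^{\,n-1}\big(X_n(t)-4b-\delta\big)_+-C\delta,\qquad n=2,3.$$

The choice $b=\min\{1,(X_1(t)+\delta)^{1/3}\}$ yields, at time $t$,

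$$X_2+X_3\le C(X_1+\delta)^{1/3}.\tag{24}$$

By Eq. (21), $f[s]=J*v+X_1+o(\delta)$. Also, every field in Eq. (4), evaluated at $s$, differs from its value on the wall by $O(X_1+X_2+X_3+\delta)$. Equations (5) and (20) therefore show that both

$$\frac{\alpha}{\lambda}-f^*(1+\delta\theta q_0)\qquad\text{and}\qquad\frac{\beta^*-\beta}{\lambda}$$

are at least

$$\kappa\delta+X_1-C\delta(X_1+X_2+X_3)-o(\delta).$$

By Eq. (24), the terms containing the $X_n$ sum to at least $-C\delta^{4/3}$. Both differences thus exceed $\kappa\delta/2$. Since $\alpha\ge0$, Eq. (23) follows.

The order can fail only at one of the finitely many marks in $|x|\le6\ell$. Just before a first failure, Eq. (23) would hold, so that mark would preserve the order. This proves the claim.

### 4.4. Removing the last defectors

By the ordering, Eq. (22) also holds for the real players, except with negligible probability. We now show that each remaining defector converts fewer than one cooperator on average. Let

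$$\omega(a)=\int_a^\infty e^{-(H(t)-H(a))}\,dt.$$

Then $1\le\omega\le1/\lambda_\infty$, $\omega'=\lambda\omega-1$ almost everywhere, and $\lambda_\infty\omega(0)=\gamma_\infty<1$. Choose $\epsilon>0$ with $e^\epsilon\gamma_\infty<1$. For $|x|\le2\ell$, define

$$Z=\sum_y(1-s_y)\,\omega(a_y)\,e^{-\epsilon|y-x|/R}.$$

Consider a defector with $|y|\le3\ell$, at a time when Eq. (22) holds for the real players. It switches at rate at least $\lambda(a_y)(1-C\delta)$. By Eq. (3), we may charge it with conversions of neighbors at total rate at most $\lambda_\infty+C\delta$. Its contribution to the drift of $Z$, divided by $e^{-\epsilon|y-x|/R}$, is therefore at most

$$\omega'-\lambda\omega+e^\epsilon\lambda_\infty\omega(0)+C\delta=-1+e^\epsilon\gamma_\infty+C\delta\le-c.$$

Defectors with $|y|>3\ell$ have total weight at most $CR^2e^{-\epsilon G/2}$. So the drift of $Z$ is at most $-cZ+CR^2e^{-\epsilon G/2}$.

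Let $\sigma$ be the first time in $[t_1-G,t_1]$ at which Eq. (22) fails for the real players, with $\sigma=\infty$ if there is none. Since $Z\le CR^2$, stopping $e^{ct}Z$ at $\sigma\wedge t_1$ gives

$$\mathbb P(s_x(t_1)=0,\ \sigma=\infty)\le\mathbb E[Z(t_1);\sigma=\infty]\le CR^2e^{-cG}.$$

A union bound over $x$ proves Lemma 3. ∎

### 4.5. From one step to complete takeover

Call a site *clean* if there is no defector within distance $\ell$ of it. Place the origin at the site in statement 1, so that all sites with $|x|\le K$ are initially clean. Let $p_n(x)$ be the probability that $x$ is not clean at time $nt_1$ and that the origin is clean at all earlier multiples of $t_1$.

For each $x$, choose a site $x'$ with $|x-x'|\le\ell$, taking $x'=0$ if $|x|\le\ell$ and $|x'|\le|x|-\ell/2$ otherwise. Suppose that $x'$ is clean at time $nt_1$ and that the defector nearest to $x$ is at distance $d$. By Lemma 3 and Eq. (16), the conditional probability that $x$ is not clean one step later is at most

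$$\varepsilon(d)=\min\{\varepsilon_0,\ C\ell^2e^{6t_1-(d-\ell)/R}\},$$

where $\varepsilon_0$ is negligible. The site of that defector is not clean at time $nt_1$. Hence

$$p_{n+1}(x)\le\mathbf 1\{x'\ne0\}\,p_n(x')+\sum_y\varepsilon(|y-x|)\,p_n(y).\tag{25}$$

Put $\nu=1/(Rt_1)=\delta^2/(5RG)$. Splitting the sum at $|y|=14Rt_1$ shows that $\varepsilon_1=\sum_y\varepsilon(|y|)e^{\nu|y|}$ is negligible. We have $\nu\ell/2=\delta^2/10$. Since $\delta^2\ge G^{-2/3}$, we also have $e^{-\delta^2/10}+\varepsilon_1\le e^{-\delta^2/20}$. Induction in Eq. (25) now gives

$$p_n(x)\le e^{\nu(|x|-K)-n\delta^2/20},\qquad p_{n+1}(0)\le\varepsilon_1e^{-\nu K-n\delta^2/20}.\tag{26}$$

Summing the second bound, we find that the origin is clean at all multiples of $t_1$ with probability at least $1-\exp(-G^c-\nu K)$.

The first bound is summable over $n$ and $|x|\le n\ell/8$. On the event just described, the Borel–Cantelli lemma shows that the disc of radius $n\ell/8$ contains no defector at time $nt_1$, for all large $n$. By Eq. (16) and a second use of that lemma, each fixed site eventually cooperates at all intermediate times as well. This proves statement 1.

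Under the initial law of statement 2, $\mathbb Z^2$ almost surely contains arbitrarily large discs of cooperators. A periodic lattice contains one of any prescribed radius with probability tending to one. Apply statement 1 conditionally on the initial state and let $K\to\infty$.

For statement 3, a single cooperator can fill the disc of radius $\ell$ within unit time. It suffices that the disc receives sufficiently low up marks in a suitable order, and no down marks. This event has positive probability independent of $L$, and statement 1 then applies. If there is instead a single defector, statement 1 applies at a most distant site with $K=L/2-\ell-2$, which gives the exponential bound. Theorem 1 is proved. ∎

## 5. Conclusion

The effect of inertia under weak selection depends on how the inertia is acquired. A constant self-weight leaves a critical synergy factor proportional to the group size. A self-weight on the scale of the neighborhood that increases with the age of the strategy gives, for small $\delta$ and $G\ge\delta^{-3}$, the sharp threshold $r_w$, which does not depend on $G$. The rule treats both strategies identically. For $r_w<r<G$, a player still gains by defecting in every configuration, yet cooperators take over the lattice.

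The theorem does not cover small groups or the limit $\delta\to0$ at fixed $G$. The constant $\delta_0$ is not explicit. The lattices needed for statements 2 and 3 may be very large, because the proof waits for a large cooperative disc. It remains open whether the same behavior holds at fixed $G$ for arbitrarily weak selection, and whether it extends to pairwise comparison, where constant inertia leaves the weak-selection threshold unchanged [10].

## Appendix A. Positivity of the benefit coefficient

We prove Lemma 2 in three steps.

*Step 1: removing the schedule.* Both $H$ and $\Theta$ are nondecreasing, and $\Theta\le H$. The derivatives of $\langle H\rangle_u$ and $\langle\Theta\rangle_u$ in $u$ are minus their covariances with $H$, so both means are nonincreasing. For $u<\frac12$, it follows that

$$E(1-u)-E(u)\le(1-2u)\langle\Theta\rangle_{1-u}\le(\tfrac12-u)\big(\langle H\rangle_u+\langle H\rangle_{1-u}\big).$$

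The function $f-U$ is odd and nonnegative for $z<0$. By (O), so is $\Delta=J*J*(f-U)$. Equation (9) and the symmetry of the wall now give

$$B\ge\int U'\,\big[\Gamma-(\tfrac12-f)\Delta\big]\,dz.$$

With $V=U-\frac12$, the bracket equals $\int J(b)V(z+b)\,[h(z+b)-h(z)]\,db$. Pairing $b$ with $-b$, we get $B\ge\int_0^1J(b)I(b)\,db$, where

$$I(b)=\int\big[V'(z)V(z+b)-V'(z+b)V(z)\big]\,[h(z+b)-h(z)]\,dz.$$

*Step 2: integration by parts.* Fix $b>0$ and put

$$J_2=J*J,\qquad g(z)=V(z+b)-V(z),\qquad m(z)=\tfrac12\big(V(z+b)+V(z)\big).$$

Then $I(b)=\int(m'g-mg')(J_2*g)$. Define

$$I_1=\int m'g\,(J_2*g)>0,\qquad I_2=\int g^2\,(J_2*m').$$

Integrating by parts and using that $J_2'$ is odd, we obtain

$$I(b)=2I_1+\frac12\iint g(z)g(y)\,[m(z)-m(y)]\,J_2'(z-y)\,dy\,dz.$$

By (O), $J_2'=J*J'$ is nonpositive on $z>0$. The kernel $[m(z)-m(y)]J_2'(z-y)$ is thus symmetric and nonpositive. Replacing $g(z)g(y)$ by the larger quantity $\frac12(g(z)^2+g(y)^2)$ gives

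$$I(b)\ge2I_1-\tfrac12I_2.$$

*Step 3: comparing the two integrals.* Insert $g(z)=\int_z^{z+b}U'$, together with $J_2*g=h(\cdot+b)-h$ and $J_2*m'=\frac12(h'(\cdot+b)+h')$. Fubini's theorem gives

$$\begin{aligned}2I_1&=\iint U'(y_1)U'(y_2)\,\big[h(y_1+b)-h(y_2-b)+h(y_2)-h(y_1)\big]\,dy_1dy_2,\\
I_2&=\iint U'(y_1)U'(y_2)\,\big[h(y_1+b)-h(y_2-b)-h(y_2)+h(y_1)\big]\,dy_1dy_2,\end{aligned}$$

where both integrals run over $0<y_2-y_1<b$. Since $h$ is increasing, $I_2\le2I_1$. Hence $I(b)\ge I_1>0$, and $B>0$. ∎

## Appendix B. Constant inertia

We prove Proposition 1 by a supermartingale form of the usual weak-selection calculation [3,10]. In this appendix, $\theta=e^\tau/(k+e^\tau)$ and $\lambda=1-\theta$, and all error constants depend only on $r$.

Player $x$ copies $y$ at rate $\lambda P_{xy}F_xF_y/m_x$, where

$$m_x=F_x\big(\theta F_x+\lambda(PF)_x\big)=1+\delta(Ds)_x+O(\delta^2)$$

and $D=((1+\theta)I+\lambda P)(rQ^2-I)$. The matrix $D$ is symmetric, with absolute row sums at most $2(r+1)$. The entries of $Q^2$ and $PQ^2$ are at most $1/G$, so $D_{xx}\le2r/G-1\le-\frac12$. Set

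$$\Psi(s)=\sum_xs_x+\frac\delta2\sum_{x\ne y}D_{xy}s_xs_y.$$

The switch of a defector $x$ raises $\Psi$ by $m_x+O(\delta^2)$. The switch of a cooperator $y$ lowers it by at least $m_y+\delta/2-O(\delta^2)$. Each neighboring defector–cooperator pair therefore contributes at most

$$\lambda P_{xy}F_xF_y\,e^{\delta\Psi/4}\Big(-\frac{\delta^2}8+\frac{\delta^2}{16}+O(\delta^3)\Big)<0$$

to the drift of $e^{\delta\Psi/4}$, which is thus a supermartingale. For small $\delta$, converting a defector raises $\Psi$ by at least $\frac12$. Optional stopping gives the bound $e^{-\delta n_D/8}$. ∎

## Appendix C. The sharp-wall limit

We prove Proposition 2. For the delayed schedule, $M(u)=1+e^{\zeta(1-u)}$, and direct integration gives $E=1-1/M\in[0,1]$. Since $-M'/M\ge\zeta/2$, Eq. (7) yields

$$\varphi(\tfrac12+x)\ge\frac1{1+e^{-\zeta x}},\qquad0\le x\le\tfrac12.$$

Hence $d\varphi$ converges to a unit mass at $\frac12$, and $\int_0^1\varphi(1-\varphi)\to0$. So $A\to\frac14$, and the second term of $B$ tends to zero.

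For large $\zeta$, Eq. (11) holds with $b=1$ and $\eta=\frac14$. For each $z>0$, the value $f(z)\ge\frac12+jV_0(z)$ then stays bounded away from $\frac12$, and $U(z)=\varphi(f(z))\to1$. Thus $dU$ converges to a unit mass at zero, and $\Gamma$ converges locally uniformly to its value for the step profile. For that profile, $h(y)=\mathbb P(Y_1+Y_2<y)$, so

$$B\to\mathbb E\big[\mathbf 1\{Y_3>0\}h(Y_3)\big]-\frac14=\frac14\,\mathbb P(|Y_1+Y_2|<|Y_3|).$$

Given that $Y_1$ and $Y_2$ have equal signs, the last event has probability $p$. Given opposite signs, it has probability $1-2p$. Therefore $B\to(1-p)/8$ and $r_w\to2/(1-p)$.

Finally, the density of $|Y_i|$ is at most $4/\pi$, and $\mathbb EY_3^2=\frac14$. This gives $p\le\frac12(4/\pi)^2\,\mathbb EY_3^2=2/\pi^2$. ∎
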